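# The number of actuators needed for an enstrophy constraint in the Navier–Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Navier–Stokes equations in a smooth bounded domain with no-slip boundary. The force is bounded in time, and the control acts through finitely many distributed actuators of arbitrary shape. We study the least number of actuators for which the state constraint $\|\nabla y(t)\|_{L^2}\le\rho$ can be met from every initial state satisfying it. As $\rho\to\infty$, this number is asymptotic to $\kappa_3|\Omega|(\rho/\nu)^6$ in 3-D and to $\kappa_2|\partial\Omega|\rho/\nu$ in 2-D, with universal positive constants. The orders are unchanged if the state may exceed the bound by any fixed factor. In 2-D, control by the lowest Stokes modes requires of the order of $(\rho/\nu)^2$ actuators.

## 1. Introduction

This paper concerns the feasibility of the optimal control problem

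$$\textbf{(P)}\qquad \text{Minimize}\quad \frac12\int_0^T|\mathscr C(y(t)-y^0(t))|^2dt+\int_0^Th(u(t))\,dt$$

subject to

$$y'+\nu Ay+By=Du+f,\qquad y(0)=y_0,\tag{1.1}$$

$$y(t)\in K_\rho=\{y\in V;\ \|y\|\le\rho\},\qquad t\in[0,T].\tag{1.2}$$

Equation (1.1) is the Navier–Stokes system with no-slip boundary in $\Omega\subset\mathbb R^N$. The spaces $H$ and $V$ are the closures of the solenoidal test fields in $L^2$ and $H_0^1$. Their norms are $|\cdot|$ and $\|y\|=|\nabla y|=|\operatorname{curl}y|$, so $K_\rho$ is the enstrophy set. With $P$ the Leray projection, we put $A=-P\Delta$, $By=P(y\cdot\nabla)y$ and $b(y,z,w)=\int_\Omega (y\cdot\nabla)z\cdot w$. The control $u$ takes values in $\mathbb R^m$, and the $m$ columns of $D$ are the *actuators*.

H. Liu [9] studied existence and the maximum principle for (P) with a general control operator. The enstrophy set is his Example 2. That theory presupposes an admissible pair, but with finitely many actuators there may be none. We therefore ask: *how many actuators are needed for (1.1), (1.2) to be solvable for every $y_0\in K_\rho$?*

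Call this number $m(\rho)$. Our main result is that, as $\rho\to\infty$,

$$m(\rho)\sim\kappa_3\,|\Omega|\,(\rho/\nu)^6\quad(N=3),\qquad m(\rho)\sim\kappa_2\,|\partial\Omega|\,\rho/\nu\quad(N=2).$$

Here $\kappa_2,\kappa_3\in(0,\infty)$ do not depend on $\Omega,\nu,T$ or $f$. We do not compute their values. No restriction is placed on the shape or support of the actuators. The upper bounds are attained by linear feedback, and the lower bounds hold for all controls. We also show that the orders persist when the state is only required to stay in $K_{M\rho}$, for any fixed $M$.

Feedbacks preserving the enstrophy set were constructed by Barbu and Sritharan [3]; see also [2,6]. They take values in the normal cone of the set and are not of finite rank. Finite families of actuators sufficient for stabilization are constructed, for instance, in [1,15]. Huang, Huang, Liu and Zhuo [7] recently found the least number of actuators that stabilize the 3-D equations to rest at a given rate, when some slower Stokes eigenvalue is multiple. Their number is independent of the size of the data, while their overshoot constant may depend on it. Theorem 3 below shows that this constant must be unbounded. We know of no earlier lower bound for $m(\rho)$, and of no earlier count governed by the perimeter.

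Several ideas in the proofs are borrowed. The enstrophy production was studied as a variational problem by Lu and Doering [11]. The concentration of the Stokes pressure near the wall is exploited in [10]. Counting conditions on small cubes goes back to Birman and Solomyak [4]. Our subdivision argument is modelled on Weyl's, and on its nonlinear version in [8].

Section 2 gives a criterion for the existence of admissible pairs. Section 3 proves the two laws and the result on overshoot. Section 4 compares them with control by Stokes modes.

Throughout we assume:

(i) $N\in\{2,3\}$, and $\Omega$ is bounded and connected with $C^\infty$ boundary;

(ii) $\nu,T>0$, $D\in L(\mathbb R^m;H)$, and $f\in L^\infty(0,T;H)$, with norm $\|f\|_\infty$.

We write $|\cdot|_F$ for the norm of $L^2(F)$, $|F|$ for the measure of $F$, and $d(x)=\operatorname{dist}(x,\partial\Omega)$. The eigenvalues of $A$ are $\lambda_1\le\lambda_2\le\cdots$. For $y\in D(A)$ we have (see [16])

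$$|\nabla^2y|\le C|Ay|,\qquad \lambda_1\|y\|^2\le|Ay|^2,\qquad |By|\le C\|y\|^{3/2}|Ay|^{1/2},\tag{1.3}$$

and $Ay=-\Delta y+\nabla q_y$ with $q_y$ harmonic.

**Definition 1.** Let $M\ge1$. We denote by $m_M(\rho)$ the least $m$ for which some $D\in L(\mathbb R^m;H)$ has the following property. For every $y_0\in K_\rho$ there are $u\in L^2(0,T;\mathbb R^m)$ and a solution $y\in W^{1,2}(0,T;H)\cap L^2(0,T;D(A))$ of (1.1) with $y(t)\in K_{M\rho}$ on $[0,T]$. We put $m(\rho)=m_1(\rho)$.

Weak solutions that are bounded in $V$ are strong, so admitting them would change nothing.

**Definition 2.** An inequality holds *off $k$ conditions* in a Hilbert space if it holds on a closed subspace of codimension at most $k$. Let $p=6$ if $N=3$ and $p=1$ if $N=2$. An inequality depending on a parameter $R$ holds *at cost $c$* if it holds off $(c+o(1))R^p$ conditions as $R\to\infty$.

Costs add, and conditions can be pulled back by bounded linear maps. If $\mathcal K$ is a compact operator and $\tau>0$, then $|\mathcal Kz|\le\tau|z|$ off finitely many conditions, hence at cost zero.

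## 2. Existence results

Set

$$\gamma(D)=\sup\left\{\frac{|b(y,y,Ay)|}{\|y\|\,|Ay|^2};\ 0\ne y\in D(A),\ D^*Ay=0\right\}.$$

This is finite by (1.3). The next theorem is a tangency criterion of Nagumo type.

**Theorem 1.** *(a) If $\rho\gamma(D)+\|f\|_\infty/(\rho\sqrt{\lambda_1})<\nu$, there is $k>0$ with the following property. For every $y_0\in K_\rho$, equation (1.1) with $u=-kD^*Ay$ has a strong solution on $[0,T]$ satisfying (1.2).*

*(b) If $\rho\gamma(D)-\|f\|_\infty/(\rho\sqrt{\lambda_1})>\nu$, there is $y_0\in K_\rho$ from which every strong solution, with any control, leaves $K_\rho$ at once.*

**Proof.** (a) Choose $\gamma'>\gamma(D)$ and $\delta\in(0,\rho)$ such that

$$\gamma'(\rho+\delta)+\frac{\|f\|_\infty}{(\rho-\delta)\sqrt{\lambda_1}}<\nu .$$

As in Finsler's lemma, there is $k_0>0$ such that

$$|b(y,y,Ay)|\le\|y\|\left(\gamma'|Ay|^2+k_0|D^*Ay|^2\right),\qquad y\in D(A).\tag{2.1}$$

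Otherwise, take $y_j$ with $\|y_j\|=1$ violating (2.1) for $k_0=j$. By (1.3), $|Ay_j|$ is bounded. A subsequence converges weakly in $D(A)$, hence strongly in $W^{1,4}$. Its limit satisfies $\|y\|=1$, $D^*Ay=0$ and $|b(y,y,Ay)|\ge\gamma'|Ay|^2$, which is impossible.

Take $k=2\rho k_0$, and let $y_j$ now be the Galerkin approximations of the closed loop in the Stokes basis. Multiply by $Ay_j$ and use (2.1). As long as $\|y_j\|\le\rho+\delta$, we obtain

$$\frac12\frac d{dt}\|y_j\|^2+\bigl(\nu-\gamma'(\rho+\delta)\bigr)|Ay_j|^2\le\|f\|_\infty|Ay_j|.$$

Thus $\|y_j\|$ decreases whenever it lies in $[\rho-\delta,\rho+\delta]$, and so $\|y_j\|\le\rho$ on $[0,T]$. The same inequality and the equation bound $y_j$ in $L^2(0,T;D(A))\cap W^{1,2}(0,T;H)$. Aubin's compactness theorem gives the solution.

(b) Since $\ker D^*$ is closed and of finite codimension, $V\cap\ker D^*$ is dense in it. The form $b(y,y,Ay)$ is odd and continuous on $D(A)$. Hence we can choose $y_0$ with $\|y_0\|=\rho$, $Ay_0\in V\cap\ker D^*$ and

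$$-b(y_0,y_0,Ay_0)>\nu|Ay_0|^2+\|f\|_\infty|Ay_0|.$$

Test (1.1) with $Ay_0$. The control drops out, and

$$(\nabla(y(t)-y_0),\nabla y_0)=\int_0^t\bigl[-\nu(\nabla y,\nabla Ay_0)-b(y,y,Ay_0)+(f,Ay_0)\bigr]ds.$$

Since $y$ is continuous in $V$, the integrand is positive for almost every small $s$. Therefore $\|y(t)\|>\rho$ for small $t>0$. ♯

**Remark 1.** Suppose that $\mathscr C\in L(V;H)$, $y^0\in L^2(0,T;V)$, and $h$ is convex with $c|u|^2-C\le h(u)\le C(1+|u|^2)$ for some $c>0$. In case (a), problem (P) then has a strong optimal pair for every $y_0\in K_\rho$, without restriction on $T$. Indeed, an admissible pair of finite cost exists. By (1.2) and (1.3), the states of a minimizing sequence are bounded in $L^2(0,T;D(A))\cap W^{1,2}(0,T;H)$, and one passes to the limit as in [9].

## 3. The number of actuators

**Theorem 2.** *There are universal constants $\kappa_2,\kappa_3\in(0,\infty)$ such that, under (i) and (ii),*

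$$\lim_{\rho\to\infty}\frac{m(\rho)}{(\rho/\nu)^6}=\kappa_3|\Omega|\quad(N=3),\qquad \lim_{\rho\to\infty}\frac{m(\rho)}{\rho/\nu}=\kappa_2|\partial\Omega|\quad(N=2).$$

**Theorem 3.** *Under (i) and (ii), for every $M\ge1$,*

$$\liminf_{\rho\to\infty}\ (\rho/\nu)^{-p}\,m_M(\rho)>0 .$$

Since $m_M\le m$, the two theorems together show that $m_M(\rho)$ is of exact order $(\rho/\nu)^p$.

Let $n(R)$ be the least number of conditions on $D(A)$ off which

$$R\,|b(y,y,Ay)|\le\|y\|\,|Ay|^2.\tag{3.1}$$

The closed subspaces of $D(A)$ of codimension at most $m$ are exactly the spaces $\ker D^*A$. Theorem 1 therefore gives, for each $\eta\in(0,1)$ and all large $\rho$,

$$n\bigl((1-\eta)\rho/\nu\bigr)\le m(\rho)\le n\bigl((1+\eta)\rho/\nu\bigr).\tag{3.2}$$

We write $\underline n$ and $\overline n$ for the lower and upper limits of $n(R)/R^p$. The following four lemmas show that they coincide.

**Lemma 1.** *Let $G$ be a bounded Lipschitz domain, $F\subset G$ and $\theta>0$. For $y\in H^2(G)^N$, the inequality*

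$$R\,\|y\|_{L^\infty(F)}\le\theta\,|\nabla^2y|_G\tag{3.3}$$

*holds off a number of conditions that is bounded for bounded $R$. Moreover, it holds*

*(a) at cost $C_G\theta^{-6}|\overline F|$, if $N=3$;*

*(b) at cost $C_G\theta^{-1}(1+\Lambda/\theta)\,l$, if $N=2$ and $F=F_R$ lies within distance $2\Lambda/R$ of finitely many fixed smooth arcs of total length $l$.*

*The constant $C_G$ is invariant under dilations of $G$.*

**Proof.** Require $y$ and $\nabla y$ to have mean zero on $G$. Then $y$ has a linear extension with $|\nabla^2y|_{\mathbb R^N}\le C_G|\nabla^2y|_G$. Require also that $y$ and $\nabla y$ have mean zero on each cube of a lattice of mesh $w$ that meets $F$. This is at most 12 conditions per cube. The Sobolev and Poincaré inequalities give

$$\|y\|_{L^\infty(F)}\le C_Gw^{2-N/2}|\nabla^2y|_G .$$

Choose $w$ with $C_Gw^{2-N/2}=\theta/R$ and count the cubes. ♯

**Lemma 2.** *There is a universal $\kappa_3\in[0,\infty)$ such that $\underline n=\overline n=\kappa_3|\Omega|$ when $N=3$.*

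**Proof.** **Step 1** (a local problem). Fix $\varepsilon\in(0,1)$. Let $Z(G)$ be the space of pairs $z=(y,a)\in H^2(G)^3\times L^2(G)^3$ such that $\operatorname{div}y=0$ and $a+\Delta y$ is harmonic. No boundary condition is imposed. Put

$$\pi(z)=(y\cdot\nabla)y\cdot a,\qquad E_F(z)=|a|_F^2+\varepsilon|\nabla^2y|_F^2.$$

For $y\in D(A)$ we have $(y,Ay)\in Z(\Omega)$. By Lemma 1,

$$R\int_F|\pi(z)|\le\theta\varepsilon^{-1/2}|\nabla y|_G\,E_G(z)\quad\text{at cost } C_G\theta^{-6}|\overline F|.\tag{3.4}$$

For a cube $Q$ of side $s$, consider the inequality

$$R\Bigl|\int_Q\pi(z)\Bigr|\le|\nabla y|_Q\,E_Q(z),\qquad z\in Z(Q).\tag{3.5}$$

Under the dilation $(y,a)\mapsto(y(\cdot/t),t^{-2}a(\cdot/t))$, the integral is unchanged and the right side is multiplied by $t^{-1/2}$. So the least number of conditions for (3.5) has the form $\mu(sR^2)$. The function $\mu$ is nondecreasing, and it is finite by Lemma 1.

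Adding (3.5) over subcubes gives $\mu(kL)\le k^3\mu(L)$ for integers $k\ge1$. Hence $\mu(L)/L^3$ converges to its infimum, which we call $\kappa^\varepsilon$. Thus the least cost of (3.5) is $\kappa^\varepsilon|Q|$.

**Step 2** (upper bound). Let $F\subset G$ be open with boundary of measure zero, and let $\eta\in(0,1)$. Fill $F$ with finitely many disjoint cubes, leaving a remainder of small measure. Use (3.5) on the cubes and (3.4), with $\theta=\eta\varepsilon^{1/2}$, on the remainder. This gives

$$R\Bigl|\int_F\pi(z)\Bigr|\le|\nabla y|_G\bigl(E_F(z)+\eta E_G(z)\bigr)\quad\text{at cost }\kappa^\varepsilon|F|+\eta.\tag{3.6}$$

Take $F=G=\Omega$ and $z=(y,Ay)$, for which $E_\Omega(z)\le(1+C\varepsilon)|Ay|^2$. Letting $\eta\to0$, we obtain

$$\overline n\le(1+C\varepsilon)^6\kappa^\varepsilon|\Omega|.\tag{3.7}$$

**Step 3** (lower bound). Let $Q$ be an open cube containing $\overline\Omega$, and let $R\to\infty$ along a sequence on which $n(R)/R^6\to\underline n$. Fix $\eta\in(0,1)$. Choose a smooth $\Omega'\Subset\Omega$ with $F=\Omega\setminus\overline{\Omega'}$ so small that (3.4), with $\theta=\eta\varepsilon^{1/2}$, costs at most $\eta$ for both $G=Q$ and $G=\Omega$. Take $\chi\in C_0^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $\Omega'$.

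By [5], there is a linear map $y\mapsto\Psi$, bounded from $H^j(Q)$ to $H^{j+1}(Q)$ for $j=0,1,2$, such that $\operatorname{curl}\Psi=y$ when $y$ is solenoidal. For $z=(y,a)\in Z(Q)$ put

$$\tilde y=\operatorname{curl}(\chi\Psi)=\chi y+\nabla\chi\times\Psi,\qquad\tilde z=(\tilde y,A\tilde y).$$

Then $\tilde y\in D(A)$ has compact support, $A\tilde y=-\Delta\tilde y$, and $\tilde y=y$ on $\Omega'$.

The map $y\mapsto\nabla\tilde y-\chi\nabla y$ is compact from $H^1$ to $L^2$. The map

$$z\mapsto A\tilde y-\chi a=(\chi\Delta y-\Delta\tilde y)-\chi(a+\Delta y)$$

is compact from $Z(Q)$ to $L^2$, because $a+\Delta y$ is harmonic. When $y$ and $\nabla y$ have mean zero, $|\nabla y|_Q$ and $E_Q(z)^{1/2}$ are equivalent to the norms of $H^1(Q)$ and $Z(Q)$. So for any $\tau\in(0,\eta)$ we have, at cost zero,

$$\|\tilde y\|\le(1+\tau)|\nabla y|_Q,\qquad|A\tilde y-\chi a|\le\tau E_Q(z)^{1/2}.\tag{3.8}$$

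In particular $E_\Omega(\tilde z)\le8E_Q(z)$. Next,

$$\int_\Omega|\pi(z)-\pi(\tilde z)|\le\tau\|y\|_{L^\infty(\Omega')}|\nabla y|_QE_Q(z)^{1/2}+\int_F\bigl(|\pi(z)|+|\pi(\tilde z)|\bigr).$$

For the first term, use (3.3) with $\theta$ so large that its cost is at most $\eta$, and then take $\tau\le\eta\varepsilon^{1/2}/\theta$. For the integral over $F$, use (3.4). The right side is then at most $C\eta R^{-1}|\nabla y|_QE_Q(z)$, at cost $3\eta$, with $C$ absolute.

Applying (3.1) to $\tilde y$ and using (3.8), we get

$$R\Bigl|\int_\Omega\pi(z)\Bigr|\le|\nabla y|_Q\bigl(E_\Omega(z)+C\eta E_Q(z)\bigr)\quad\text{at cost }\underline n+3\eta.$$

Add (3.6) for the set $Q\setminus\overline\Omega$, with $G=Q$. The result is (3.5) with $R/(1+C\eta)$ in place of $R$. Consequently

$$(1+C\eta)^{-6}\kappa^\varepsilon|Q|\le\underline n+\kappa^\varepsilon(|Q|-|\Omega|)+4\eta.$$

Letting $\eta\to0$ gives $\kappa^\varepsilon|\Omega|\le\underline n$. Together with (3.7), this shows that $\kappa^\varepsilon$ has a finite limit $\kappa_3$ as $\varepsilon\to0$, and that $\underline n=\overline n=\kappa_3|\Omega|$. The numbers $\kappa^\varepsilon$ do not involve $\Omega$. ♯

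We turn to $N=2$. Write $\nabla^\perp=(-\partial_2,\partial_1)$, $y^\perp=(-y_2,y_1)$ and $\omega=\operatorname{curl}y$. For $y\in D(A)$, let $g\in H^1(\Omega)$ be the harmonic function equal to $\omega$ on $\partial\Omega$.

Let $X_0\subset D(A)$ consist of the fields $y=\nabla^\perp\psi$, with $\psi\in H^3\cap H_0^2$, for which $g$ has a single-valued conjugate. This is a closed subspace of finite codimension. On $X_0$, the field $\nabla^\perp g$ is a gradient and $\nabla^\perp(g-\omega)\in H$. Since $\Delta y=\nabla^\perp\omega$ and $(y\cdot\nabla)y=\omega y^\perp+\nabla|y|^2/2$, we obtain

$$Ay=\nabla^\perp(g-\omega),\qquad b(y,y,Ay)=\int_\Omega\omega\,y\cdot\nabla g.\tag{3.9}$$

In the next two lemmas, $\varepsilon>0$ is small, $\Lambda=1/\varepsilon$, and $C$ depends only on $\Omega$.

**Lemma 3.** *For $y\in X_0$, at cost $C\varepsilon^{1/2}$,*

$$R\int_{\{d\ge\Lambda/(2R)\}}|\omega\,y\cdot\nabla g|\le C\varepsilon\|y\|\,|Ay|^2.$$

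**Proof.** Take a Whitney cover of $\Omega$ by discs $\mathcal B=\mathcal B(x,d(x)/4)$ whose doubles have bounded overlap. At most $C/r$ of them have radius in $[r,2r)$. Put $\delta=\Lambda/(2R)$ and $j_0=\lceil2\log_2\Lambda\rceil$.

A disc meeting $\{d\ge\delta\}$ has radius $r$ with $2^j\le5r/\delta<2^{j+1}$ for some $j\ge0$. On such a disc, require $y$ and $\nabla y$ to have mean zero. Require also that the holomorphic function $\partial_1g-i\partial_2g$ vanish to order $j_0+j$ at the centre. Then

$$\|y\|_{L^\infty(\mathcal B)}\le C2^j\delta|\nabla^2y|_\Omega,\qquad|\nabla g|_{\mathcal B}\le2^{-j_0-j}|\nabla g|_{2\mathcal B}.$$

Summing over the discs by the Cauchy–Schwarz inequality, we bound the integral by

$$C\delta2^{-j_0}|\nabla^2y|\,|\omega|\,|\nabla g|\le C\varepsilon R^{-1}\|y\||Ay|^2 .$$

The number of conditions is at most $C\delta^{-1}\sum_{j\ge0}2^{-j}(j_0+j)\le C\varepsilon^{1/2}R$. ♯

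**Lemma 4.** *There is a universal $\kappa_2\in[0,\infty)$ such that $\underline n=\overline n=\kappa_2|\partial\Omega|$ when $N=2$.*

**Proof.** **Step 1** (a local problem at a flat wall). Let $G$ be a Lipschitz domain, with a smooth part of $\partial G$ designated as its wall. Let $Z(G)$ be the space of pairs $z=(\psi,g)\in H^3(G)\times H^1(G)$ such that $g$ is harmonic and

$$\psi=0,\qquad\nabla\psi=0,\qquad g=\Delta\psi\qquad\text{on the wall}.$$

Put

$$y=\nabla^\perp\psi,\quad\omega=\Delta\psi,\quad a=\nabla^\perp(g-\omega),\quad\pi(z)=\omega\,y\cdot\nabla g,\quad E_G(z)=|a|_G^2+\varepsilon|\nabla^2y|_G^2.$$

Then $|\nabla g|_G+|\nabla^2y|_G\le C\varepsilon^{-1/2}E_G(z)^{1/2}$. Hence (3.3) implies

$$R\int_F|\pi(z)|\le C\theta\varepsilon^{-1}|\nabla y|_GE_G(z).\tag{3.10}$$

For $S=(0,s)^2$, with its bottom side as wall, put $S^R=S\cap\{x_2<\Lambda/R\}$ and consider

$$R\Bigl|\int_{S^R}\pi(z)\Bigr|\le|\nabla y|_SE_S(z),\qquad z\in Z(S).\tag{3.11}$$

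Under $y\mapsto y(\cdot/t)$, the integral of $\pi$ is multiplied by $t^{-1}$ and the right side by $t^{-2}$. So the least number of conditions for (3.11) has the form $\mu(sR)$. By Lemma 1, $\mu$ is bounded on bounded sets.

Placing two squares side by side on the bottom of a larger one gives $\mu(L_1+L_2)\le\mu(L_1)+\mu(L_2)$ for $L_1,L_2\ge\Lambda$. By Fekete's argument, $\mu(L)/L$ has a finite limit $\kappa^\varepsilon$.

**Step 2** (flattening the boundary). Each component of $\partial\Omega$ has a collar that is the conformal image of a flat cylinder, by a map that is a smooth diffeomorphism up to the boundary. This follows from the Riemann mapping theorem and the Kellogg–Warschawski theorem [14, Ch. 3].

Cut the bottom of each cylinder into $k$ equal squares, and dilate each square. We obtain conformal maps $\Phi_i:S_i=(0,s_i)^2\to G_i\subset\Omega$ with the following properties:

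- $|\Phi_i'(0)|=1$, $s_i\le C/k$, and the derivatives of $\Phi_i$ are bounded uniformly in $i$ and $k$;
- the $G_i$ are disjoint, and their walls tile $\partial\Omega$;
- $s=\sum s_i$ tends to $|\partial\Omega|$ as $k\to\infty$.

Put $G=\bigcup G_i$, $G_i^R=\Phi_i(S_i^R)$ and $G^R=\bigcup G_i^R$. For $k$ large and then $R$ large, up to null sets,

$$\{d<\Lambda/(2R)\}\subset G^R\subset\{d<2\Lambda/R\}.\tag{3.12}$$

For $z=(\psi,g)\in Z(G_i)$ define

$$\hat z=(\hat\psi,\hat g)=\bigl(|\Phi_i'|^{-2}\,\psi\circ\Phi_i,\ g\circ\Phi_i\bigr).$$

On the wall, $\psi$ and $\nabla\psi$ vanish, so $\Delta\hat\psi=(\Delta\psi)\circ\Phi_i$ there. Thus $z\mapsto\hat z$ is an isomorphism from $Z(G_i)$ onto $Z(S_i)$.

After a rotation we may assume $\Phi_i'(0)=1$. The chain rule gives the pointwise bounds

$$|(\nabla^j\psi)\circ\Phi_i-\nabla^j\hat\psi|\le\frac Ck|\nabla^j\hat\psi|+C\sum_{l<j}|\nabla^l\hat\psi|\quad(j=1,2,3),\qquad|(\nabla g)\circ\Phi_i-\nabla\hat g|\le\frac Ck|\nabla\hat g|.$$

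The Jacobian is $1+O(1/k)$. Require $\nabla^2\hat\psi$ to have mean zero on $S_i$. Together with the wall conditions, this gives

$$\sum_{l<j}|\nabla^l\hat\psi|_{S_i}\le\frac Ck|\nabla^j\hat\psi|_{S_i},\qquad\|\hat\psi\|_{L^\infty(S_i^R)}\le \frac Ck\|\hat y\|_{L^\infty(S_i^R)}.$$

So the transplantation changes $\nabla y$, $\nabla^2y$ and $\nabla g$ in $L^2(S_i)$, and $y$ in $L^\infty(S_i^R)$, by relative errors $O(1/k)$. In particular,

$$\Bigl|\int_{G_i^R}\pi(z)-\int_{S_i^R}\pi(\hat z)\Bigr|\le\frac{C_\varepsilon}k\|\hat y\|_{L^\infty(S_i^R)}|\nabla\hat y|_{S_i}E_{S_i}(\hat z)^{1/2}.$$

Apply Lemma 1(b) on each $S_i$, with $\theta$ so large that the total cost is at most $\varepsilon$. This $\theta$ is independent of $k$. Now fix $k$ so large that, at this cost and for all $i$,

$$\frac{|\nabla\hat y|_{S_i}}{|\nabla y|_{G_i}},\quad\frac{E_{S_i}(\hat z)}{E_{G_i}(z)},\quad\frac s{|\partial\Omega|}\ \in[1-\varepsilon,1+\varepsilon],\tag{3.13}$$

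$$R\Bigl|\int_{G_i^R}\pi(z)-\int_{S_i^R}\pi(\hat z)\Bigr|\le\varepsilon|\nabla\hat y|_{S_i}E_{S_i}(\hat z).\tag{3.14}$$

**Step 3** (upper bound). For $y\in X_0$, the pair $z=(\psi,g)$ restricts to an element of each $Z(G_i)$. Apply (3.11) on every $S_i$, at total cost $\kappa^\varepsilon s$. Transfer the inequalities by (3.13) and (3.14), and add them. On $\Omega\setminus G^R$ use Lemma 3 and (3.12).

By (3.9) and $E_\Omega(z)\le(1+C\varepsilon)|Ay|^2$, we obtain $R|b(y,y,Ay)|\le(1+C\varepsilon)\|y\||Ay|^2$. Hence

$$\overline n\le(1+C\varepsilon)\kappa^\varepsilon|\partial\Omega|+C\varepsilon^{1/2}.\tag{3.15}$$

**Step 4** (lower bound). Place the squares $S_i$ side by side along the bottom of $S=(0,s)^2$. Each $\hat z\in Z(S)$ then determines a pair $z=(\psi,g)$ on $G$, belonging to $Z(G_i)$ for every $i$.

Let $\sigma>0$ be small. Choose $\chi\in C^\infty(\overline\Omega)$ with $0\le\chi\le1$ such that:

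- $\chi=0$ outside $\overline G$ and near the three free sides of each $G_i$;
- $\chi=1$ on each set $\Phi_i\bigl((\sigma s_i,(1-\sigma)s_i)\times(0,s_i/2)\bigr)$.

Let $F$ be the part of $G^R$ outside the latter sets. It lies within distance $2\Lambda/R$ of arcs of total length at most $C\sigma$.

Put $\tilde\psi=\chi\psi\in H^3(\Omega)\cap H_0^2(\Omega)$ and $\tilde y=\nabla^\perp\tilde\psi$. Let $\tilde g$ be harmonic with $\tilde g=\Delta\tilde\psi$ on $\partial\Omega$, and let $\tilde z=(\tilde\psi,\tilde g)$. At cost zero, $\tilde y\in X_0$.

On $\partial\Omega$ we have $\Delta\tilde\psi=\chi g$. Thus $\tilde g-\chi g\in H_0^1(\Omega)$, and its Laplacian is $-2\nabla\chi\cdot\nabla g-g\Delta\chi\in L^2$. It follows that $z\mapsto\nabla\tilde g-\chi\nabla g$ is compact into $L^2$. The commutators of $\chi$ with derivatives of $\psi$ are of lower order. So, as in (3.8), for any $\tau\in(0,\varepsilon)$ we have at cost zero

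$$\|\tilde y\|\le(1+\tau)|\nabla y|_G,\qquad|\nabla\tilde g-\chi\nabla g|+|A\tilde y-\chi a|\le\tau E_G(z)^{1/2}.\tag{3.16}$$

Since $\tilde y=y$ on $G^R\setminus F$,

$$\int_{G^R}|\pi(z)-\pi(\tilde z)|\le C\tau\|y\|_{L^\infty(G^R)}|\nabla y|_GE_G(z)^{1/2}+\int_F\bigl(|\pi(z)|+|\pi(\tilde z)|\bigr).$$

For the integral over $F$, use (3.10) on each $G_i$ and on $\Omega$, with $\theta=\varepsilon^2$. By Lemma 1(b), this costs at most $\varepsilon$ once $\sigma$ is small. For the first term, use (3.3) on each $G_i$ with $\theta$ so large that the cost is at most $\varepsilon$, and then take $\tau$ small. The right side is then at most $C\varepsilon R^{-1}|\nabla y|_GE_G(z)$.

Finally, apply Lemma 3 to $\tilde y$, and apply (3.1) to $\tilde y$ with a parameter $R'\ge R$. With (3.12)–(3.14) and (3.16), this yields

$$R\Bigl|\int_{S^R}\pi(\hat z)\Bigr|\le\Bigl(\frac R{R'}+C_1\varepsilon\Bigr)|\nabla\hat y|_SE_S(\hat z)$$

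off $n(R')+(C\varepsilon^{1/2}+o(1))R$ conditions, where $C_1$ depends only on $\Omega$. Take $R=(1-C_1\varepsilon)R'$, so that this is (3.11). Let $R'\to\infty$ along a sequence realizing $\underline n$. We obtain

$$\kappa^\varepsilon|\partial\Omega|\le(1+C\varepsilon)\underline n+C\varepsilon^{1/2}.$$

Together with (3.15), this shows that $\kappa^\varepsilon$ has a finite limit $\kappa_2$ as $\varepsilon\to0$, and that $\underline n=\overline n=\kappa_2|\partial\Omega|$. ♯

**Proof of Theorem 3.** The idea is to find a small region on which the actuators have almost no effect, and to pass there to the Euler equations.

Suppose that $\rho_j\to\infty$ and $m_j=m_M(\rho_j)=o(R_j^p)$, where $R_j=\rho_j/\nu$. Let $D_j$ be corresponding control operators. Put $q=3$ and $\mathcal O=\mathbb R^3$ if $N=3$. Put $q=1$ and $\mathcal O=\{\xi_2>0\}$ if $N=2$. Define $\ell=\ell_j$ by $\ell^{-2q}=(m_j+1)R_j^p$. Then

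$$\ell\to0,\qquad m_j\ell^q\to0,\qquad\nu_j:=R_j^{-1}\ell^{N/2-2}\to0 .$$

**Step 1** (choice of a location). Choose $J\ge c\ell^{-q}$ points $x_i$ at mutual distance at least $\ell$. If $N=3$, take them in a fixed ball compactly contained in $\Omega$. If $N=2$, take them on $\partial\Omega$. At $x_i$ use the coordinates $x=x_i+\ell O_i\xi$. Here $O_i=I$ if $N=3$, and $O_i$ is the rotation taking $e_2$ to the inner normal if $N=2$.

Let $(\phi_r)_{r\ge1}$ be a countable dense family of solenoidal test fields in $\mathcal O$. Let $\phi_{r,i}(x)=O_i\phi_r(\xi)$ be the copy of $\phi_r$ at $x_i$. For fixed $r$ and large $j$, all these copies are supported in $\Omega$.

The vectors $\bigl((e,\phi_{r,i})\bigr)_{i\le J}$ with $e\in\operatorname{ran}D_j$ form a subspace of $\mathbb R^J$ of dimension at most $m_j$. Let $t_{r,i}$ be the diagonal entries of the orthogonal projection onto it. Then $\sum_it_{r,i}\le m_j$, so some index $i$ satisfies $\sum_r2^{-r}t_{r,i}\le m_j/J$. For this $i$,

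$$(e,\phi_{r,i})^2\le2^r\frac{m_j}J\sum_{k=1}^J(e,\phi_{r,k})^2\qquad\text{for all }r\text{ and all }e\in\operatorname{ran}D_j.\tag{3.17}$$

**Step 2** (passing to the limit). Let $v_0\in C_0^\infty(\mathcal O)^N$ be solenoidal with $|\nabla v_0|\le1$; it is chosen in Steps 3 and 4. In the coordinates at the selected point, write

$$y(t,x)=UO_i\,v_j(Ut/\ell,\xi),\qquad U=\rho_j\ell^{1-N/2}.$$

Then $\|y\|=\rho_j|\nabla v_j|$. By hypothesis, there is a controlled solution with $v_j(0)=v_0$ and $|\nabla v_j(t)|\le M$. It is defined for $t\le TU/\ell$, which tends to infinity. Its viscosity is $\nu_j$, and its force $f_j$ has $L^2$ norm at most $\rho_j^{-2}\ell^{N/2-1}\|f\|_\infty$, which tends to zero. Extend $v_j$ and $f_j$ by zero.

Let $e_j(t)$ be the time integral of the rescaled control term. It lies in the rescaled range of $D_j$. For solenoidal test fields $\phi$ in the rescaled domain,

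$$(e_j(t),\phi)=(v_j(t)-v_0,\phi)+\int_0^t\bigl[\nu_j(\nabla v_j,\nabla\phi)+((v_j\cdot\nabla)v_j,\phi)-(f_j,\phi)\bigr]ds.\tag{3.18}$$

Fix $r$. The rescaled copies of $\phi_r$ lie in balls $\mathcal B_k$ of fixed radius and bounded overlap, centred at the rescaled points $x_k$. We have $|v_j|_{\mathcal B_k}\le C_rM$. This follows from Sobolev's inequality if $N=3$, and from the vanishing of $v_j$ on a fixed portion of $\mathcal B_k$ if $N=2$. Moreover, solenoidal test fields have mean zero. Hence, for the $k$-th copy $\phi$,

$$|(v_j,\phi)|+|(\nabla v_j,\nabla\phi)|+|((v_j\cdot\nabla)v_j,\phi)|\le C_rM|\nabla v_j|_{\mathcal B_k}.$$

The right sides of (3.18) for the $J$ copies therefore form a bounded vector in $\ell^2$, uniformly in $j$ and on bounded time intervals. Since $m_j/J\to0$, (3.17) gives $(e_j(t),\phi_r)\to0$, uniformly on such intervals.

By (3.18), each function $t\mapsto(v_j(t),\phi_r)$ is thus uniformly Lipschitz on bounded intervals, up to an error tending to zero uniformly. Along a subsequence, it converges for all $t$ and $r$.

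Every weak $H^1_{\rm loc}$ limit point of $v_j(t)$ is solenoidal and has gradient of $L^2$ norm at most $M$. It belongs to $L^6$ if $N=3$, and it vanishes outside $\mathcal O$ if $N=2$. Such a field is determined by its curl, hence by its products with the $\phi_r$. Consequently $v_j(t)\to v(t)$ for every $t$, weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$. The limit satisfies

$$|\nabla v(t)|\le M,\qquad(v(t)-v_0,\phi)+\int_0^t((v\cdot\nabla)v,\phi)\,ds=0\tag{3.19}$$

for all solenoidal $\phi\in C_0^\infty(\mathcal O)^N$. The same compactness argument shows that $v$ is continuous in time with values in $L^2_{\rm loc}$.

**Step 3** ($N=3$). We use Luo's norm inflation theorem [12, Theorem 1.1] with $s=1$. It provides a solenoidal $v_0\in C_0^\infty(\mathbb R^3)^3$ with $|\nabla v_0|\le1$ whose classical Euler solution $\bar v$ exists on an interval $[0,t_*]$ and satisfies $|\nabla\bar v(t_*)|>M$.

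The field $(v\cdot\nabla)v$ is bounded in $L^{3/2}$. By (3.19), the field $v(t)-v_0+\int_0^tP(v\cdot\nabla)v\,ds$ is solenoidal and curl-free. It lies in $L^6+L^{3/2}$, so it vanishes. Therefore

$$v\in W^{1,\infty}(0,t_*;L^{3/2})\cap L^\infty(0,t_*;H^1).$$

This regularity justifies the energy estimate

$$\frac d{dt}|v-\bar v|^2\le2\|\nabla\bar v\|_{L^\infty}|v-\bar v|^2 .$$

Hence $v=\bar v$, which contradicts the bound in (3.19).

**Step 4** ($N=2$). Put $\alpha+i\beta=(\xi_1+i\xi_2+i)^{-2}$, so that $\nabla^\perp\alpha=\nabla\beta$. Define

$$I(v)=\int_{\mathcal O}v\otimes v:\nabla^2\beta .$$

The matrix $\nabla^2\beta$ is traceless and nonzero. Choose a solenoidal test field for which $\int v\otimes v$ is not a multiple of the identity. Rotating it and shrinking it to a point of $\mathcal O$, we obtain $v_0$ with $I(v_0)\ne0$. Normalize so that $|\nabla v_0|\le1$.

Hardy's inequality gives $|v(t)/\xi_2|\le2M$. Take cut-off functions $\zeta_\delta\in C_0^\infty(\mathcal O)$ that equal one on an exhausting family of compact sets and satisfy $0\le\zeta_\delta\le1$ and $\xi_2|\nabla\zeta_\delta|\le C$. Use $\phi=\nabla^\perp(\zeta_\delta\alpha)$ in (3.19). With $\omega=\operatorname{curl}v$, dominated convergence gives

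$$\int_{\mathcal O}(\omega(t)-\omega(0))\,\alpha=\int_0^t\!\!\int_{\mathcal O}\omega\,v\cdot\nabla\alpha.$$

The same cut-offs justify the integrations by parts

$$\int_{\mathcal O}\omega\alpha=-\int_{\mathcal O}v\cdot\nabla\beta=0,\qquad\int_{\mathcal O}\omega\,v\cdot\nabla\alpha=-I(v).$$

Thus $\int_0^tI(v(s))\,ds=0$ for every $t$. The function $I(v(s))$ is continuous, because $v$ is continuous in $L^2_{\rm loc}$ and $\xi_2^2|\nabla^2\beta|\to0$ at infinity. Hence $I(v_0)=0$, a contradiction. ♯

**Proof of Theorem 2.** The limits follow from (3.2) and Lemmas 2 and 4. Theorem 3 with $M=1$ shows that $\kappa_2$ and $\kappa_3$ are positive. ♯

## 4. Examples

Let the columns of $D_m$ be the first $m$ Stokes eigenfunctions, and let $P_m$ be the projection onto their span. Recall that $\lambda_m$ is of order $m^{2/N}$ [13].

**Example 1** (Stokes modes in 3-D). By (1.3),

$$\gamma(D_m)\le C\lambda_{m+1}^{-1/4}\le Cm^{-1/6}.$$

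So $C(\rho/\nu)^6$ modes suffice for large $\rho$. By Theorems 2 and 3, no other choice of actuators improves this order, even if a bounded overshoot is allowed.

For comparison, the Kolmogorov length for the dissipation rate $\nu\rho^2/|\Omega|$ is $\eta_K=(\nu^2|\Omega|/\rho^2)^{1/4}$. In these terms, Theorem 2 reads

$$m(\rho)\sim\kappa_3\left(|\Omega|/\eta_K^3\right)^4 .$$

The number of actuators is thus proportional to the fourth power of the Landau–Lifshitz number of degrees of freedom.

**Example 2** (Stokes modes in 2-D). Here the modes are far from optimal. We claim that, for large $m$,

$$c\,m^{-1/2}\le\gamma(D_m)\le C\,m^{-1/2}.\tag{4.1}$$

By Theorem 1, the least number of lowest modes that makes (1.2) feasible for all $y_0\in K_\rho$ is then of order $(\rho/\nu)^2$. Optimal actuators need only the order $\rho/\nu$.

To prove (4.1), note that $\int_\Omega(y\cdot\nabla)y\cdot\Delta y=0$ for $y\in D(A)$. Hence

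$$b(y,y,Ay)=\mathcal T(y,y,y),\qquad\mathcal T(v,v',w)=-\int_\Omega v\otimes v':\nabla^2q_w .$$

Interior estimates for harmonic functions give $|d\,\nabla^2q_w|\le C|Aw|$. Sobolev's inequality on Whitney discs and Hardy's inequality give $\int_\Omega|v|^4d^{-2}\le C\|v\|^4$. These bounds justify the integration by parts above and yield

$$|\mathcal T(v,v',w)|\le C\|v\|\,\|v'\|\,|Aw|.\tag{4.2}$$

Therefore $\gamma(D_m)\le C\lambda_{m+1}^{-1/2}$.

For the lower bound, put the origin on $\partial\Omega$ with $e_2$ as inner normal. Take $\alpha,\beta,v_0$ from Step 4 of the proof of Theorem 3. Let $\zeta\in C_0^\infty(\mathbb R)$ equal one near zero. For small $\ell$, set

$$v(x)=v_0(x/\ell),\qquad w=\nabla^\perp\Bigl(\frac{d^2}{2\ell}\,\zeta(d/\ell)\,\alpha(x/\ell)\Bigr).$$

Both fields belong to $D(A)$ and satisfy

$$|y|\le C\ell,\qquad\|y\|\le C,\qquad|Ay|\le C/\ell.\tag{4.3}$$

The field $v$ has compact support, so $\nabla q_v=0$. The wall vorticity of $w$ is the harmonic function $\ell^{-1}\alpha(x/\ell)$, so (3.9) gives $q_w=\ell^{-1}\beta(x/\ell)$. Thus $\mathcal T(v,v,w)=-I(v_0)/\ell$.

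This number is the leading coefficient of the quadratic polynomial $s\mapsto\mathcal T(w+sv,w+sv,w+sv)$. So one of the fields $y=w$, $y=w\pm v$ satisfies (4.3) and

$$|\mathcal T(y,y,y)|\ge\frac{|I(v_0)|}{2\ell}.$$

Take $\ell=c_0\lambda_m^{-1/2}$. By (4.3), $\|P_my\|\le Cc_0$ and $|AP_my|\le Cc_0/\ell$. For small $c_0$, (4.2) shows that $y'=y-P_my$ satisfies

$$|b(y',y',Ay')|\ge\frac{|I(v_0)|}{4\ell},\qquad\|y'\|\,|Ay'|^2\le C\ell^{-2}.$$

Since $D_m^*Ay'=0$, we get $\gamma(D_m)\ge c\lambda_m^{-1/2}$. This proves (4.1). ♯
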